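# The Minimal Order of Stability-Certified On-Policy LQR under Periodic Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many internal states an on-policy scheme needs to learn the Linear Quadratic Regulator (LQR) exactly, with an exponential stability certificate for the whole loop. The plant is controllable and noise-free, has $n$ measured states and $m$ inputs, and is probed by a dither of period $N$. The steady state of the learner must depend continuously on the plant, but it may oscillate with period $pN$. Locally around every plant with invertible state matrix, and in the worst case over sufficiently rich dithers, the minimal order is $mn+n^2/p$ up to absolute constants. Thus, in this worst case, a learner that oscillates in step with the dither needs memory of the order of a full model, whatever its design. At the other extreme, a long enough cycle makes the gain and one scalar sufficient. This learner uses no nominal model and, for small stepsizes, converges from any compact set of stabilizing gains. For $n\ge 4m+6$, its order $mn+1$ is the smallest possible in the same worst-case sense.

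## 1 Introduction

An on-policy controller improves its feedback gain while that gain drives the plant. Plant and learner then form one nonlinear dynamical system, whose stability has to be established. Sforni, Carnevale, Notarnicola and Notarstefano [1] obtained such a certificate for LQR. Their scheme combines a dither, recursive least squares and a policy gradient, and has a locally exponentially stable steady state on which the gain is exactly optimal. To produce the $mn$ entries of the gain, it carries $(n+m)^2+2n(n+m)$ further states, including an estimate of the plant. We ask whether memory of this size is forced by the certificate.

Direct methods do not settle the question. Q-learning [2] stores a quadratic value function, and data-enabled policy optimization [3] stores sample covariances, so both use order $n^2$ variables. The critic-free iteration in [4] works on a stored batch of data. Derivative-free policy search [5] and extremum seeking [6] need little beyond the gain, but they restart the plant and, with fixed tuning, are only guaranteed to reach a neighborhood of the optimum.

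Among necessary conditions, the internal model principle [7] says what a robust regulator must contain, whereas adaptive stabilization needs very little internal structure [8]. For LQR, the works [9,10] show that the *data* must, apart from degenerate cases, determine the plant. They do not bound what the learner must *retain*. The gap between model-based and model-free LQR in [11] concerns specific algorithms. Memory lower bounds are known for parity learning and regression [12,13,14], where there is no feedback loop.

Our main contribution is a matching pair of bounds on the order of a certified learner under periodic dither. Let $r$ be the number of states besides the gain. Let $p$ be the period of the learner's steady state, measured in dither periods.

1. At every controllable plant with invertible state matrix, there is a sufficiently rich dither for which every certified learner satisfies $pr\ge n(n-4m-5)/4$. For single-input plants, every sufficiently rich dither of the shortest period gives almost the same bound. Learners that are not periodic pay instead with a delay in noticing plant changes.
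2. For every sufficiently rich periodic dither, $r=3mn+n\lceil n/p\rceil$ suffices locally around a nominal controllable plant.
3. For every such dither and a suitable large $p$, $r=1$ suffices, without a nominal model and semiglobally over stabilizing gains.

The lower bound does not require the internal variables to converge to constants. This matters because the covariance filters in [1] keep oscillating.

The proof adapts the crossing-sequence and fooling-set arguments of communication complexity [15], whose real-valued counterpart goes back to [16]. We splice the steady states of two plants into a trajectory of a third, on which the learner sees nothing wrong although its gain is suboptimal. The plants come from the non-uniqueness of the cost in inverse optimal control [17]. The one-scalar learner is inspired by the constant-register programs of Ben-Or and Cleve [18].

Section 2 formalizes the problem, Section 3 states the results, and Section 4 proves them. The lemmas are proved in the appendices.

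**Notation.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $M^\dagger$ is the Moore–Penrose inverse, and $\operatorname{col}$ stacks its arguments. For a Schur matrix $F$, we set $\mathcal T_F(M):=\sum_{k\ge0}(F^k)^\top MF^k$.

## 2 Preliminaries and Problem Setup

### 2.1 Model-based LQR

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
where $\theta=(A,B)$ is controllable and unknown. The stage cost is $x^\top Qx+u^\top Ru$, with known $Q\succ0$ and $R\succ0$. For a gain $K$ such that $A_K:=A+BK$ is Schur, define
$$P_K:=\mathcal T_{A_K}(Q+K^\top RK),\qquad W_K:=\mathcal T_{A_K^\top}(I),\qquad E_K:=RK+B^\top P_KA_K .$$
The cost $J(K,\theta):=\frac12\operatorname{Tr}P_K$ has gradient $G(K,\theta)=E_KW_K$. Its minimizer $K_\star(\theta)$ depends smoothly on $\theta$.

For stabilizing $K$ and $K+\Delta$, the standard cost-difference identity (see [5]) reads
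$$P_{K+\Delta}-P_K=\mathcal T_{A_{K+\Delta}}\big(\Delta^\top E_K+E_K^\top\Delta+\Delta^\top(R+B^\top P_KB)\Delta\big).$$
It implies that a stabilizing $K$ is optimal if and only if $E_K=0$. It also implies that the derivative of $K\mapsto E_K$ at $K_\star$ is $\Delta\mapsto\Gamma\Delta$, where $\Gamma:=R+B^\top P_{K_\star}B\succ0$, and that
$$\frac{\lambda_{\min}(R)}2\|K-K_\star\|^2\le J(K,\theta)-J(K_\star,\theta)\le\frac{\|W_{K_\star}\|}{2\lambda_{\min}(R)}\|G(K,\theta)\|^2. \tag{1}$$

### 2.2 Periodic dithers

A *dither* is an $N$-periodic sequence $d_t\in\mathbb R^m$. For a stabilizing $K$, let $\pi_t(\theta,K)$ be the unique $N$-periodic solution of $x_{t+1}=A_Kx_t+Bd_t$. We write
$$\bar x_t(\theta):=\pi_t(\theta,K_\star(\theta)),\qquad X(\theta,K):=[\pi_0\ \cdots\ \pi_{N-1}],\qquad D:=[d_0\ \cdots\ d_{N-1}].$$
Let $X_+$ be $X$ with its columns shifted cyclically to the left. If $\operatorname{col}(X,D)$ has rank $n+m$, then
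$$[A_K\ \ B]=X_+\operatorname{col}(X,D)^\dagger. \tag{2}$$

The dither is *informative at $\theta$* if this rank condition holds for $K=K_\star(\theta)$. In that case its *excess* at $\theta$ is
$$e:=\#\{t\in\{0,\dots,N-1\}:\bar x_t(\theta)\neq0\}-n,\qquad 0\le e\le N-n.$$
The dither is *sufficiently rich* if the vectors $\operatorname{col}(d_t,\dots,d_{t+n})$, $t\in\mathbb N$, span $\mathbb R^{m(n+1)}$. This is the rank condition of [1, Assumption 3.1].

**Lemma 2.1.** *Let $\theta$ be controllable.*

*(i) If $d$ is sufficiently rich, then $\operatorname{col}(X(\theta,K),D)$ has rank $n+m$ for every stabilizing $K$.*

*(ii) There is a sufficiently rich dither of period $m(2n+1)$ and arbitrarily small amplitude whose excess at $\theta$ is zero.*

The proof is in Appendix A.

### 2.3 Learners and certificates

A *learner* has state $(K_t,\eta_t)\in\mathbb R^{m\times n}\times\mathbb R^r$ and equations
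$$u_t=K_tx_t+d_t,\qquad (K_{t+1},\eta_{t+1})=f_t(K_t,\eta_t,x_t,x_{t+1}). \tag{3}$$
Its *order* is $mn+r$. The maps $f_t$ are arbitrary. They may depend on $Q$, $R$, the dither and a nominal plant $\theta^\circ$, but not on the true plant.

**Definition 2.2.** A learner is *$p$-certified at $\theta^\circ$* if the following hold on a neighborhood $\Theta$ of $\theta^\circ$.

- **(C1)** There are continuous maps $\bar\eta_t:\Theta\to\mathbb R^r$ such that $\bar\zeta_t(\theta):=(\bar x_t(\theta),K_\star(\theta),\bar\eta_t(\theta))$, $t\in\mathbb N$, is a closed-loop trajectory for each $\theta\in\Theta$.
- **(C2)** Both $f_t$ and $\bar\eta_t$ are $pN$-periodic in $t$.
- **(C3)** There are $\epsilon_0,c>0$ and $\rho\in(0,1)$ such that, for all $\theta\in\Theta$, every trajectory $\zeta_t=(x_t,K_t,\eta_t)$ with $\|\zeta_0-\bar\zeta_0(\theta)\|\le\epsilon_0$ satisfies
$$\|\zeta_t-\bar\zeta_t(\theta)\|\le c\rho^t\|\zeta_0-\bar\zeta_0(\theta)\|. \tag{4}$$

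We call $pN$ consecutive steps, starting at a multiple of $pN$, a *cycle*. The case $p=1$ is modeled on [1, Theorem 3.3], where the steady state is a function of the state of the dither generator. Continuity in (C1) prevents the learner from packing many real numbers into the digits of one.

Our problem is to find the least order of a $p$-certified learner.

## 3 The Order of Certified Learners

### 3.1 A lower bound for all learners

**Theorem 3.1.** *Let $\theta^\circ=(A^\circ,B^\circ)$ be controllable, with $A^\circ$ invertible. Let $d$ be informative at $\theta^\circ$ with excess $e$, and set*
$$\Lambda:=\tfrac14\,n\,(n-3e-4m-5).$$

*(i) Every learner that is $p$-certified at $\theta^\circ$ satisfies $pr\ge\Lambda$.*

*(ii) For every neighborhood $\Theta$ of $\theta^\circ$, there are $\delta>0$ and $t_0\in\mathbb N$ with the following property. Take any learner satisfying (C1) on $\Theta$, and any integer $p\ge1$ with $pr<\Lambda$. Then there are $\theta,\theta^\sharp\in\Theta$ with*
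$$\|K_\star(\theta)-K_\star(\theta^\sharp)\|\ge\delta$$
*such that, if the loop is in the steady state of $\theta$ and the plant switches to $\theta^\sharp$ at time $t_0$, then $K_t=K_\star(\theta)$ for $t_0\le t\le t_0+pN$.*

The proof is in Section 4.2.

Part (ii) assumes neither periodicity nor stability of the learner, and $\delta$ does not depend on the learner. It limits the ability to recover from plant changes, which is a main motivation for on-policy schemes. For fixed $m$ and $e$, a learner with $r=O(n)$ can ignore a change completely for order $n$ dither periods.

**Remark 3.2.** The dither need not be tailored to the plant. Since $e\le N-n$, every informative dither of short period is covered. For $m=1$, one pulse every $n+1$ steps is sufficiently rich and has $e\le1$ at every controllable plant. With $n=200$, a $1$-certified learner then needs at least $9400$ auxiliary states for a gain with $200$ entries.

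### 3.2 A matching learner

Up to a change of coordinates, the closed loop has only $mn$ parameters. Our first learner stores these parameters and reads the change of coordinates from the data, a few rows at a time. Set $K^\circ:=K_\star(\theta^\circ)$ and $F^\circ:=A^\circ+B^\circ K^\circ$.

**Lemma 3.3.** *Let $\theta^\circ$ be controllable and $d$ informative at $\theta^\circ$. There is an affine family $(F(\alpha),H(\alpha))$, $\alpha\in\mathbb R^{mn}$, with $(F(0),H(0))=(F^\circ,B^\circ)$, that has the following properties.*

*(i) Near $(\theta^\circ,K^\circ)$ there are smooth maps $S(\theta,K)$ and $\alpha(\theta,K)$, equal to $I$ and $0$ at that point, such that*
$$A_K=SF(\alpha)S^{-1},\qquad B=SH(\alpha).$$

*(ii) Let $Z(\alpha)\in\mathbb R^{n\times N}$ be the periodic response of $(F(\alpha),H(\alpha))$ to $d$, and let $Z^\perp:=I_N-Z^\dagger Z$. There is a linear map $\mathcal L$ such that*
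$$\mathcal L\big(Z(0)Z^\perp(\alpha)\big)=-\alpha+O(\|\alpha\|^2). \tag{5}$$

The proof is in Appendix B.

Divide a cycle into $q$ consecutive windows, in each of which the samples $\bar x_t(\theta^\circ)$ span $\mathbb R^n$. The choice $q=p$ is always available. Let $Z_i(\alpha)$ collect the samples of the periodic response in window $i$. Split the rows of $(Q+K^\top RK)^{1/2}$ into blocks $C_1(K),\dots,C_q(K)$, possibly empty, of at most $\lceil n/q\rceil$ rows each.

> **Algorithm 1 (one cycle).** The auxiliary state is $(\hat\alpha,a,\hat E,M)$. The accumulators $a,\hat E,M$ are overwritten at the start of the cycle and cleared at its end. Let $X_i$ denote the states measured in window $i$, and $X_0$ those measured in the first $N$ steps.
>
> 1. During the first $N$ steps, accumulate $a=\mathcal L(X_0Z^\perp(\hat\alpha))$.
> 2. During window $1$, accumulate $\hat E=RKX_1Z_1(\hat\alpha)^\dagger$.
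> 3. During each window $i$, accumulate $M=C_i(K)X_iZ_i(\hat\alpha)^\dagger$. At its end, add $H(\hat\alpha)^\top\mathcal T_{F(\hat\alpha)}(M^\top M)F(\hat\alpha)$ to $\hat E$ and clear $M$.
> 4. At the end of the cycle, set $\hat\alpha\leftarrow\hat\alpha+a$ and $K\leftarrow K-\gamma\hat E$.

Steps 1–3 run concurrently. Each accumulated matrix is a sum with one term per sample, so the matrices $X_i$ are never stored. The updates are smooth for $\hat\alpha$ near zero and may be extended arbitrarily elsewhere.

**Theorem 3.4.** *Let $\theta^\circ$ be controllable, let $d$ be informative at $\theta^\circ$, and let $p\ge1$. For all sufficiently small $\gamma>0$, Algorithm 1 is $p$-certified at $\theta^\circ$, with $r=3mn+n\lceil n/q\rceil$. In particular, $r=3mn+n\lceil n/p\rceil$ is achievable.*

The proof is in Section 4.3. A highly redundant dither allows $q\gg p$, so Theorem 3.1 cannot hold without some restriction on redundancy, such as its dependence on $e$.

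**Corollary 3.5.** *Let $\theta^\circ$ be controllable, with $A^\circ$ invertible. Let $\operatorname{ord}(p)$ be the least order of a learner that is $p$-certified at $\theta^\circ$, in the worst case over sufficiently rich periodic dithers. Then, for all $n,m,p\ge1$,*
$$\frac1{10}\Big(mn+\frac{n^2}p\Big)\le\operatorname{ord}(p)\le5\Big(mn+\frac{n^2}p\Big).$$

*Proof.* For the dither of Lemma 2.1(ii), Theorem 3.1 gives $n^2/p\le4r+9mn$. Hence $mn+n^2/p\le10(mn+r)$. By Lemma 2.1(i) and Theorem 3.4, order $4mn+n+n^2/p$ is always enough. ∎

For $m\le n$, the order of the scheme in [1] is therefore optimal, up to a constant factor, among learners with $p=1$.

### 3.3 A learner with one auxiliary scalar

Our second learner evaluates a positive multiple of the exact policy gradient, using no nominal model.

**Lemma 3.6.** *Let $d$ be sufficiently rich. There is a polynomial map $\mathcal P:\mathbb R^{m\times n}\times\mathbb R^{n\times N}\to\mathbb R^{m\times n}$, determined by $(d,Q,R)$, such that*
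$$\mathcal P(K,X(\theta,K))=\varrho(\theta,K)\,G(K,\theta)$$
*for every controllable $\theta$ and stabilizing $K$, with $\varrho$ continuous and positive. Each entry of $\mathcal P$ is a finite sum of terms $\beta(K)\,b_1\cdots b_k$. Here $\beta$ is a polynomial, and each $b_l$ is $1+s^2$ or $1+s+s^2$ for some entry $s$ of $X$.*

The proof is in Appendix C.

> **Algorithm 2 (one cycle).** The auxiliary state is a scalar $\eta$. One assignment is executed per dither period. An assignment involving $b_l$ is executed when the corresponding entry of $X$ is measured. Any other assignment is executed at the first step of its period.
>
> For each entry $(i,j)$ of the gain:
>
> 1. Set $\eta\leftarrow0$.
> 2. For each term $\beta(K)b_1\cdots b_k$ of $\mathcal P_{ij}$:
>    - set $\eta\leftarrow\eta/b_l$ for $l=1,\dots,k$;
>    - set $\eta\leftarrow\eta+\beta(K)$;
>    - set $\eta\leftarrow\eta\,b_l$ for $l=1,\dots,k$.
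> 3. Set $K_{ij}\leftarrow K_{ij}-\gamma\eta$.

Let $p$ be the number of assignments in a cycle. The factors $b_l$ are positive, so all updates are smooth everywhere. On periodic data, step 2 adds $\beta(K)b_1\cdots b_k$ to $\eta$ without a second register.

**Theorem 3.7.** *Let $d$ be sufficiently rich. Algorithm 2 satisfies (C1) and (C2) on the set of all controllable plants.*

*Let $\mathcal C$ be a compact set of tuples $(\theta,x_0,K_0,\eta_0)$, with $\theta$ controllable and $K_0$ stabilizing for $\theta$. There is $\bar\gamma>0$ such that, for each $\gamma\in(0,\bar\gamma)$, all trajectories from $\mathcal C$ satisfy (4) with common constants, and $K_t$ is stabilizing for all $t$.*

The proof is in Section 4.4.

In particular, Algorithm 2 is $p$-certified at any given controllable plant when $\gamma$ is small. If $n\ge4m+6$ and $A^\circ$ is invertible, Lemma 2.1(ii) and Theorem 3.1 exclude $r=0$ for every $p$. When $p$ may be chosen freely for each dither, the worst-case minimal order is then **exactly $mn+1$**.

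**Remark 3.8.** Order counts state variables. It does not count fixed coefficients or the periodic schedule, which the lower bound also grants for free. Algorithm 2 is an existence result: its cycle can be extremely long, and we claim no useful convergence rate for it.

## 4 Analysis

### 4.1 Plants that share an optimal closed loop

We work under the assumptions of Theorem 3.1 and suppose $\Lambda>0$, since otherwise there is nothing to prove. For invertible $S$, define
$$\theta_S:=(SA^\circ S^{-1},SB^\circ),\qquad \mathcal M:=\{S:K_\star(\theta_S)=K^\circ S^{-1}\}.$$
Under the gain $K^\circ S^{-1}$, the plant $\theta_S$ has closed-loop matrix $SF^\circ S^{-1}$ and periodic response $S\bar x_t(\theta^\circ)$. This gain is optimal exactly when $S\in\mathcal M$.

Set $L:=n+e$ and $\ell:=\lfloor L/2\rfloor$. Choose $t_0$ with $\bar x_{t_0}(\theta^\circ)\ne0$. List the nonzero samples from time $t_0$ onward as $y_0,y_1,\dots$, with indices modulo $L$. These vectors span $\mathbb R^n$. Define the quadratic form
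$$h(S):=\sum_{j=0}^{L-1}(Sy_j)^\top Q\,(Sy_{j+\ell}).$$

**Lemma 4.1.** *The set $\mathcal M$ is a smooth manifold containing $I$, and $h$ is constant on it. Its tangent space at $I$ contains a subspace $\mathcal W$ of dimension $n(\ell-e-m)$ on which $h$ is positive definite.*

The proof is in Appendix D.

Let $t_1\in(t_0,t_0+N)$ be the time of the sample $y_\ell$, and define
$$V_1:=\operatorname{span}(y_0,\dots,y_\ell),\qquad V_2:=\operatorname{span}(y_\ell,\dots,y_L),\qquad V_0:=V_1\cap V_2.$$
Modulo $N$, the state $\bar x_t(\theta^\circ)$ lies in $V_1$ on the arc $[t_0,t_1]$ and in $V_2$ on the arc $[t_1,t_0+N]$. Moreover,
$$\dim V_0\le(\ell+1)+(L-\ell+1)-n=e+2.$$

Choose a complement of $V_0$ in $V_1$, and let $\Pi$ be the projection onto it along $V_2$. The two *splices* of $S$ and $\tilde S$ are
$$S^\sharp:=S\Pi+\tilde S(I-\Pi),\qquad S^\flat:=\tilde S\Pi+S(I-\Pi).$$
If $S=\tilde S$ on $V_0$, then $S^\sharp$ equals $S$ on $V_1$ and $\tilde S$ on $V_2$.

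**Lemma 4.2.** *If $S,\tilde S\in\mathcal M$ agree on $V_0$ and $h(S-\tilde S)>0$, then at least one of $S^\sharp,S^\flat$ lies outside $\mathcal M$.*

The proof is in Appendix E.

### 4.2 Proof of Theorem 3.1

We use the Borsuk–Ulam theorem [19]: a continuous map from a sphere centered at the origin of $\mathbb R^\nu$ into $\mathbb R^k$, with $k<\nu$, takes equal values at some pair of antipodal points.

*Step 1: two plants with the same memory.* By Lemma 4.1, there is a smooth map $\psi$ from a neighborhood of $0$ in $\mathcal W$ into $\mathcal M$, with $\psi(Y)=I+Y+O(\|Y\|^2)$. For every sufficiently small $\epsilon$, on the sphere $\|Y\|=\epsilon$ we have
$$h\big(\psi(Y)-\psi(-Y)\big)=4h(Y)+O(\epsilon^3)>0. \tag{6}$$
The matrices $\psi(\pm Y)$ and their splices are all $I+O(\epsilon)$. We take $\epsilon$ so small that they are invertible and their plants lie in $\Theta$.

Suppose that a learner satisfies (C1) and that $pr<\Lambda$. Consider the $2p$ cut times
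$$t_1+iN,\qquad t_0+(i+1)N,\qquad i=0,\dots,p-1.$$
With $S=\psi(Y)$, map $Y$ to the triple consisting of $K^\circ S^{-1}$, the restriction $S|_{V_0}$, and the values of $\bar\eta_t(\theta_S)$ at the cut times. This map is continuous, and its target has dimension at most $mn+n(e+2)+2pr$. Since $2\ell\ge n+e-1$,
$$2pr<2\Lambda\le n(\ell-2e-2m-2).$$
The target dimension is therefore less than $\dim\mathcal W$. By Borsuk–Ulam, some $S=\psi(Y)$ and $\tilde S=\psi(-Y)$ have the same triple.

*Step 2: a third plant for which their gain is wrong.* Let $\hat K:=K^\circ S^{-1}=K^\circ\tilde S^{-1}$. Then $\hat KS^\sharp=\hat KS^\flat=K^\circ$. By (6) and Lemma 4.2,
$$\max\big\{\|K_\star(\theta_{S^\sharp})-\hat K\|,\ \|K_\star(\theta_{S^\flat})-\hat K\|\big\}>0. \tag{7}$$

Inequality (7) holds at every $Y$ on the sphere for which the first two components of the triple agree at $Y$ and $-Y$. These points form a compact set that does not depend on the learner. Let $\delta>0$ be the minimum of the left side of (7) on that set.

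Replacing $Y$ by $-Y$ exchanges the two splices. We may thus assume that $\theta^\sharp:=\theta_{S^\sharp}$ satisfies $\|K_\star(\theta^\sharp)-\hat K\|\ge\delta$.

*Step 3: the learner does not react.* Define a sequence on $[t_0,t_0+pN]$ by
$$\zeta_t:=\begin{cases}\bar\zeta_t(\theta_S),& t\in[t_0+iN,\ t_1+iN],\\ \bar\zeta_t(\theta_{\tilde S}),& t\in[t_1+iN,\ t_0+(i+1)N].\end{cases}$$
The two expressions agree at each cut time. For the gain and the memory, this follows from Step 1. For the plant state, it follows because $y_0,y_\ell\in V_0$.

The gain component of $\zeta_t$ is $\hat K=K^\circ(S^\sharp)^{-1}$, and its plant component is $S^\sharp\bar x_t(\theta^\circ)$. Hence $\zeta_t$ satisfies the plant equation of $\theta^\sharp$. Each transition from $t$ to $t+1$ lies within one arc, so $\zeta_t$ also satisfies the learner equation (3), by (C1). It is therefore the closed-loop trajectory of $\theta^\sharp$ that starts from $\bar\zeta_{t_0}(\theta_S)$. This proves (ii), with $\theta=\theta_S$.

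*Step 4: the certificate fails.* Suppose that (C2) and (C3) also hold. Then
$$\zeta_{t_0+pN}=\bar\zeta_{t_0+pN}(\theta_S)=\zeta_{t_0},$$
so $\zeta_t$ extends to a $pN$-periodic trajectory of $\theta^\sharp$ for all $t\ge0$. Its initial state is $\bar\zeta_0(\theta_S)$ or $\bar\zeta_0(\theta_{\tilde S})$. By continuity, this state is within $\epsilon_0$ of $\bar\zeta_0(\theta^\sharp)$ if $\epsilon$ was chosen small enough. Yet the gain equals $\hat K\ne K_\star(\theta^\sharp)$ forever, which contradicts (C3). This proves (i). ∎

### 4.3 Proof of Theorem 3.4

Each of $\hat\alpha,a,\hat E$ has $mn$ entries, and $M$ has at most $n\lceil n/q\rceil$. This gives the stated $r$. Since the accumulators are overwritten, one cycle defines a map of $(x,\hat\alpha,K)$. This map is smooth jointly with $\theta$ near the nominal point.

*Steady state.* Suppose that a cycle starts from $x=\pi_0(\theta,K)$ and $\hat\alpha=\alpha(\theta,K)$. By Lemma 3.3(i), $X_0=SZ(\alpha)$ and $X_i=SZ_i(\alpha)$. Hence $a=0$ and $X_iZ_i(\alpha)^\dagger=S$. The matrices $M^\top M$ of the $q$ windows sum to $S^\top(Q+K^\top RK)S$, so
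$$\hat E=RKS+H(\alpha)^\top S^\top P_KS\,F(\alpha)=E_KS. \tag{8}$$
This vanishes at $K=K_\star(\theta)$. The cycle map thus has a fixed point that depends smoothly on $\theta$, which yields (C1) and (C2).

*Stability.* Fix $\theta=\theta^\circ$ and use the coordinates
$$\xi:=\big(x-\pi_0(\theta^\circ,K),\ \hat\alpha-\alpha(\theta^\circ,K)\big),\qquad \tilde K:=K-K^\circ.$$
For $\gamma=0$, the set $\xi=0$ is invariant. By (5), (8) and Section 2.1, the Jacobian of the cycle map at its fixed point is
$$\begin{bmatrix}\Psi+O(\gamma)&O(\gamma)\\O(\gamma)&I-\gamma\Gamma\end{bmatrix},\qquad \Psi=\begin{bmatrix}(F^\circ)^{pN}&0\\ *&0\end{bmatrix},$$
where $\Gamma$ acts by left multiplication.

Choose a norm in which the Schur matrix $\Psi$ has norm $\lambda<1$, and let $\sigma:=\lambda_{\min}(\Gamma)$. For some $c_1$ and all small $\gamma$, the norms of the four blocks are bounded by the entries of
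$$\begin{bmatrix}\lambda+c_1\gamma&c_1\gamma\\c_1\gamma&1-\sigma\gamma\end{bmatrix}.$$
For small $\gamma>0$, both diagonal entries are below one and $(1-\lambda-c_1\gamma)\sigma\gamma>c_1^2\gamma^2$. This nonnegative matrix is then Schur, and so is the Jacobian.

Choose a norm in which the Jacobian is a strict contraction. By continuity, for all $\theta$ near $\theta^\circ$, the cycle map contracts a ball of fixed radius around its fixed point. The states within a cycle are smooth functions of the state at its start. This proves (C3). ∎

### 4.4 Proof of Theorem 3.7

*Steady state.* Start a cycle from $(\bar x_0(\theta),K_\star(\theta))$. The data are periodic and $G=0$, so the first value read from $\eta$ in step 3 is zero. The gain does not change, and the same argument applies to every later entry. This gives a $pN$-periodic trajectory with $\bar\eta_0=0$, continuous in $\theta$ and independent of $\gamma$. Hence (C1) and (C2) hold.

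*Lyapunov function.* Define
$$v_1:=\|x-\pi_0(\theta,K)\|,\qquad v_2:=\big(J(K,\theta)-J(K_\star(\theta),\theta)\big)^{1/2},\qquad V:=v_1^2+v_2^2.$$
Let $\Omega$ be the set of $(\theta,x,K)$ such that $\theta$ occurs in $\mathcal C$, $K$ is stabilizing, and $V\le\max_{\mathcal C}V$.

This set is compact. Indeed, $P_K$ is bounded on it, and so is $K$, because $P_K\succeq K^\top RK$. Any limit point of $(\theta,K,P_K)$ solves the Lyapunov equation with $P\succeq0$ and $Q\succ0$, so its gain is stabilizing. Continuity of $\pi_0$ then bounds $x$.

The maps $\pi_0$ and $G$ are Lipschitz on $\Omega$. By (1), the quantities $v_2$, $\|G\|$ and $\|K-K_\star\|$ are comparable there. Thus $V$ is comparable to the squared distance from $(\bar x_0(\theta),K_\star(\theta))$. By compactness, there is $j\ge1$ such that $\|A_K^{jpN}\|\le1/2$ on $\Omega$.

*The map over $j$ cycles.* The first assignment erases $\eta$. Hence $j$ cycles define a map
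$$x^+=\Phi(\theta,x,K,\gamma),\qquad K^+=K-\gamma\,U(\theta,x,K,\gamma),$$
where $U$ collects the summed readings of $\eta$. Both $\Phi$ and $U$ are smooth everywhere.

At $\gamma=0$ the gain is frozen, and Lemma 3.6 gives
$$\Phi-\pi_0=A_K^{jpN}(x-\pi_0),\qquad U(\theta,\pi_0,K,0)=j\varrho\,G.$$
At the steady state, $\Phi=\bar x_0$ and $U=0$ for every $\gamma$. Hence $\partial_\gamma\Phi$ and $\partial_\gamma U$ vanish there, and they are $O(v_1+v_2)$ uniformly on $\Omega\times[0,1]$.

For small $\gamma$, the intermediate gains and the segment from $K$ to $K^+$ stay, together with $\theta$, in a fixed compact set of stabilizing pairs. Uniformly on $\Omega$, we obtain
$$K^+=K-\gamma j\varrho\,G+O(\gamma v_1+\gamma^2v_2),\qquad v_1^+\le\tfrac12v_1+O\big(\gamma(v_1+v_2)\big).$$

*Decrease.* Expand $J$ to second order, and use (1) and $\min_\Omega\varrho>0$. There are $c_2,c_3>0$, independent of $\gamma$, such that
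$$(v_1^+)^2\le\tfrac12v_1^2+c_3\gamma^2V,\qquad (v_2^+)^2\le(1-2c_2\gamma)v_2^2+c_3\gamma v_1v_2+c_3\gamma^2V.$$
Young's inequality gives $c_3v_1v_2\le\frac{c_2}2v_2^2+\frac{c_3^2}{2c_2}v_1^2$. Adding the two bounds yields
$$V^+\le(1-c_2\gamma)V$$
for all sufficiently small $\gamma$.

Therefore $\Omega$ is invariant under this map, all gains are stabilizing, and the error sampled every $j$ cycles decays exponentially. The states during the following $j$ cycles, including $\eta_t$, are smooth functions of the sampled state. This proves (4). ∎

## 5 Conclusions

For noise-free LQR under periodic dither, we determined the memory that a stability certificate requires. Near every controllable plant with invertible state matrix, the worst-case minimal order is $mn+n^2/p$ up to absolute constants. A learner can avoid model-sized memory only by spreading its computation over many dither periods, and with enough periods one scalar besides the gain suffices.

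The lower bound concerns exact learning with an exogenous dither of small excess. It remains open whether the bound $n^2/q$ of Theorem 3.4 has the right order for every redundant dither. The leading constants of our two bounds also differ by a factor of four.

## Appendix A: Proof of Lemma 2.1

(i) By [20, Corollary 2], if a controllable system is driven by an input whose Hankel matrix of depth $n+1$ has full row rank, then its state-input data matrix has rank $n+m$. Apply this to $(A_K,B)$ and the trajectory $(\pi_t,d_t)$ over sufficiently many periods. Every column of that matrix is a column of $\operatorname{col}(X,D)$.

(ii) By Brunovský's theorem [21], there are a gain $K_b$, a basis $g_1,\dots,g_m$ of $\mathbb R^m$, and integers $\kappa_j\ge0$ summing to $n$, with two properties. The vectors $A_{K_b}^kBg_j$, $0\le k<\kappa_j$, form a basis of $\mathbb R^n$, and $A_{K_b}^{\kappa_j}Bg_j=0$.

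Divide the period into $m$ slots of length $2n+1$. In slot $j$, start from $x=0$, apply $u=g_j$ once, and then apply $u=K_bx$. The state has $\kappa_j$ nonzero samples and then returns to zero. Set $d_t:=u_t-K_\star(\theta)x_t$. The trajectory just built is $\bar x_t(\theta)$, and it has exactly $n$ nonzero samples per period.

The dither equals $g_j$ at the start of slot $j$ and vanishes during the preceding $n$ steps. Suppose that $\sum_{i=0}^nz_i^\top d_{t+i}=0$ for all $t$, with the $z_i$ not all zero. Let $k$ be the largest index with $z_k\neq0$. Placing $t+k$ at the start of slot $j$ gives $z_k^\top g_j=0$ for every $j$, a contradiction. Thus $d$ is sufficiently rich. Scaling $d$ by a nonzero constant preserves both properties. ∎

## Appendix B: Proof of Lemma 3.3

(i) The linear map $\Xi\mapsto(\Xi F^\circ-F^\circ\Xi,\ \Xi B^\circ)$ is injective. Indeed, a matrix in its kernel annihilates every $(F^\circ)^kB^\circ$, and so vanishes by controllability. Its image therefore has a complement of dimension $mn$.

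Let $(F(\alpha),H(\alpha))$ parametrize the translate of this complement through $(F^\circ,B^\circ)$. By the inverse function theorem,
$$(S,\alpha)\mapsto(SF(\alpha)S^{-1},SH(\alpha))$$
is a local diffeomorphism at $(I,0)$. Its inverse gives the required maps.

(ii) The periodic response of this pair is $SZ(\alpha)$. By informativity and (2), the pair is locally a smooth function of its response. Hence $(S,\alpha)\mapsto SZ(\alpha)$ has injective derivative at $(I,0)$.

Let $Z'$ be the derivative of $Z$ at zero. If $(Z'\alpha)Z^\perp(0)=0$, then $Z'\alpha=\Xi Z(0)$ for some $\Xi$. The injective derivative above then annihilates $(-\Xi,\alpha)$, so $\alpha=0$. Thus $\alpha\mapsto(Z'\alpha)Z^\perp(0)$ has a linear left inverse $\mathcal L$. Finally,
$$Z(0)Z^\perp(\alpha)=(Z(0)-Z(\alpha))Z^\perp(\alpha)=-(Z'\alpha)Z^\perp(0)+O(\|\alpha\|^2),$$
which gives (5). ∎

## Appendix C: Proof of Lemma 3.6

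Let $Y:=\operatorname{col}(X,D)$. By (2), $A_K$ and $B$ are rational functions of $X$, with denominator $\det(YY^\top)$. By Cramer's rule, $P_K$ and $W_K$ are rational in $(K,A_K)$, with denominator $\det(I-A_K\otimes A_K)$.

On the periodic data of a controllable plant and a stabilizing gain, the first determinant is nonzero by Lemma 2.1(i). The second is nonzero because $A_K$ is Schur. Clearing denominators gives $G=\mathcal N/\mathcal D$, where $\mathcal N$ and the scalar $\mathcal D$ are polynomials in $(K,X)$, and $\mathcal D\ne0$ on all such data. Set $\mathcal P:=\mathcal D\mathcal N$ and $\varrho:=\mathcal D^2$.

For the last claim, expand $\mathcal P$ into monomials in $X$. Replace every factor $s$ by $(1+s+s^2)-(1+s^2)$ and distribute the products over these differences. ∎

## Appendix D: Proof of Lemma 4.1

*The manifold.* From $E_{K^\circ}=0$ we obtain
$$A^\circ=\big(I+B^\circ R^{-1}(B^\circ)^\top P_{K^\circ}\big)F^\circ.$$
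Since $A^\circ$ is invertible, so is $F^\circ$.

By a change of coordinates, $S\in\mathcal M$ if and only if $K^\circ$ is optimal for $\theta^\circ$ with weights $(S^\top QS,R)$. This change of weight adds
$$\Delta P:=\mathcal T_{F^\circ}(S^\top QS-Q)$$
to $P_{K^\circ}$. The optimality condition becomes $(B^\circ)^\top\Delta P\,F^\circ=0$. Hence
$$S\in\mathcal M\iff\Delta P\,B^\circ=0. \tag{9}$$
These are $mn$ affine conditions on $S^\top QS$, and they hold at $S=I$. The map $S\mapsto S^\top QS$ is a submersion from the invertible matrices to the symmetric matrices. Thus $\mathcal M$ is a smooth manifold of codimension at most $mn$.

*Constancy of $h$.* We have $y_{j+1}-F^\circ y_j\in\operatorname{im}B^\circ$ for all $j$. This is immediate when the two samples are consecutive in time. If zero samples lie between them, then both $F^\circ y_j$ and $y_{j+1}$ belong to $\operatorname{im}B^\circ$.

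For $S\in\mathcal M$, combine (9) with the identity $S^\top QS-Q=\Delta P-(F^\circ)^\top\Delta P\,F^\circ$. This gives
$$y_j^\top(S^\top QS-Q)y_{j+\ell}=y_j^\top\Delta P\,y_{j+\ell}-y_{j+1}^\top\Delta P\,y_{j+\ell+1}.$$
Summing cyclically yields $h(S)=h(I)$.

*A positive subspace.* On $(\mathbb R^n)^L$, consider the quadratic form $\sum_jz_j^\top Qz_{j+\ell}$. Its matrix is the Kronecker product of a symmetric circulant with $Q$. The eigenvalues of the circulant are $\cos(2\pi k\ell/L)$, $k=0,\dots,L-1$.

If $L$ is even, these equal $(-1)^k$, and $\ell$ of them are positive. If $L$ is odd, then $\ell$ and $L$ are coprime, and $2\lfloor L/4\rfloor+1\ge\ell$ of them are positive. In both cases, the form is positive definite on a subspace of dimension $n\ell$.

The linear map $S\mapsto(Sy_j)_j$ is injective, because the $y_j$ span $\mathbb R^n$. It sends the tangent space of $\mathcal M$ at $I$ to a subspace of codimension at most
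$$nL-(n^2-mn)=n(e+m).$$
The two subspaces intersect in dimension at least $n(\ell-e-m)$. Take $\mathcal W$ inside the preimage of this intersection. ∎

## Appendix E: Proof of Lemma 4.2

Let $\Delta_1:=(S-\tilde S)\Pi$ and $\Delta_2:=(S-\tilde S)(I-\Pi)$. Then $\Delta_1$ vanishes on $V_2$. Since $S=\tilde S$ on $V_0$, the matrix $\Delta_2$ vanishes on $V_1$.

If $\Delta_1y_j\ne0$, then $1\le j\le\ell-1$, so $y_{j+\ell}\in V_2$. If $\Delta_2y_j\neq0$, then $\ell+1\le j\le L-1$, so $0\le j+\ell-L\le\ell-1$ and $y_{j+\ell}\in V_1$. Therefore $h(\Delta_1)=h(\Delta_2)=0$.

We have $S=\tilde S+\Delta_1+\Delta_2$, $S^\sharp=\tilde S+\Delta_1$ and $S^\flat=\tilde S+\Delta_2$. Since $h$ is a quadratic form,
$$h(S)+h(\tilde S)-h(S^\sharp)-h(S^\flat)=h(\Delta_1+\Delta_2)-h(\Delta_1)-h(\Delta_2)=h(S-\tilde S)>0.$$
If both splices belonged to $\mathcal M$, the left side would vanish by Lemma 4.1. ∎

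## References

[1] L. Sforni, G. Carnevale, I. Notarnicola, G. Notarstefano, "Stability-certified on-policy data-driven LQR via recursive learning and policy gradient," arXiv:2403.05367, 2024.

[2] S. J. Bradtke, B. E. Ydstie, A. G. Barto, "Adaptive linear quadratic control using policy iteration," *American Control Conference*, 1994.

[3] F. Zhao, F. Dörfler, A. Chiuso, K. You, "Data-enabled policy optimization for direct adaptive learning of the LQR," *IEEE Trans. Automatic Control*, 2025.

[4] J. Wu, Y. Zhu, H. Su, "Data-driven critic-free policy iteration for continuous-time linear quadratic regulation," arXiv:2607.08204, 2026.

[5] M. Fazel, R. Ge, S. Kakade, M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[6] G. Carnevale, N. Mimmo, G. Notarstefano, "Data-driven LQR with finite-time experiments via extremum-seeking policy iteration," arXiv:2412.02758, 2024.

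[7] B. A. Francis, W. M. Wonham, "The internal model principle of control theory," *Automatica*, 1976.

[8] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, 1985.

[9] J. W. Polderman, "On the necessity of identifying the true parameter in adaptive LQ control," *Systems & Control Letters*, 1986.

[10] H. J. van Waarde, J. Eising, H. L. Trentelman, M. K. Camlibel, "Data informativity: a new perspective on data-driven analysis and control," *IEEE Trans. Automatic Control*, 2020.

[11] S. Tu, B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint," *COLT*, 2019.

[12] R. Raz, "Fast learning requires good memory: a time-space lower bound for parity learning," *FOCS*, 2016.

[13] V. Sharan, A. Sidford, G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

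[14] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.

[15] E. Kushilevitz, N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[16] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, 1980.

[17] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, 1964.

[18] M. Ben-Or, R. Cleve, "Computing algebraic formulas using a constant number of registers," *SIAM Journal on Computing*, 1992.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[20] J. C. Willems, P. Rapisarda, I. Markovsky, B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, 2005.

[21] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, 1970.
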